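# Sharp Smoothed Analysis of the Radius of Robust Feasibility for Uncertain Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs with $q$ real-valued convex constraints in $n$ variables, subject to affine uncertainty described by a convex compact set $Z\subset\mathbb R^{n+1}$ with the origin in its interior. The nominal affine coefficients receive independent Gaussian noise of variance $\sigma^2$. Let $\Lambda$ be the least constant such that, for all such programs, the probability of being feasible with radius of robust feasibility at most $\varepsilon$ never exceeds $\Lambda\varepsilon/\sigma$. We determine $\Lambda$ up to absolute factors for every $n$, $q$ and $Z$, in terms of a Gaussian perimeter constant and a radius of $Z$. For the unit ball and $q>n$, its order is $n^{3/4}+\sqrt{n\log(q/n)}$. The same upper bound holds for infeasible programs that are close to feasibility.

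*Keywords.* Uncertain convex program; Radius of robust feasibility; Smoothed analysis; Distance to ill-posedness; Gaussian perimeter

## 1. Introduction

The radius of robust feasibility measures how far an uncertainty set can be enlarged before the robust counterpart of a program becomes infeasible. It was introduced by Goberna et al. [1] for linear semi-infinite programs. Formulas were then found for convex programs with ball uncertainty [2] and for linear programs with general convex compact uncertainty [3]. Li and Wang [4] covered both cases: they expressed the radius through the Minkowski functional of the uncertainty set, and showed that it is positive exactly under the Slater condition. Later work is surveyed in [5].

These results do not say how large the radius is likely to be. A feasible program can have radius zero, but such a program is exceptional. Smoothed analysis [6] makes the question precise: start from an arbitrary program, add a little noise to its coefficients, and estimate the probability that the radius is small.

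For linear constraints and ball uncertainty, this question belongs to the theory of condition numbers. Building on [7], Dunagan, Spielman and Teng [8, Section 2.2] bounded the probability of being feasible and within $\varepsilon$ of infeasibility by $4q(n+1)^{5/4}\varepsilon/\sigma$, and obtained a weaker estimate on the infeasible side. Bürgisser and Amelunxen [9] treated spherical perturbations, again with polynomial dependence on $q$. There are also average-case results for linear systems [10] and general cones [11], but these concern centered data. For a single convex set, the sharp Gaussian boundary estimates are due to Ball [12] and Nazarov [13].

This paper finds the optimal order for convex programs in the setting of [4]. Put $k=\min\{q,n+1\}$. We prove that the probability of being feasible with radius at most $\varepsilon$ is bounded by

$$C\sqrt k\left(\Gamma(Z_0)+R\sqrt{\log(eq/k)}\right)\frac{\varepsilon}{\sigma}.$$

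Here $C$ is absolute, $Z_0$ is the projection of $Z$ onto $\mathbb R^n$, $\Gamma$ is a Gaussian perimeter constant, and $R$ is a one-sided circumradius of $Z$. The bound does not depend on the constraint functions or on the mean of the coefficients. For every $n$, $q$ and $Z$, some convex program attains it up to an absolute factor. In the setting of [8], with $q>n$, it replaces $qn^{5/4}$ by $n^{3/4}+\sqrt{n\log(q/n)}$, on both sides of the feasibility boundary.

The formula of [4] shows that the radius is a distance to a convex set, and that shifting all constraints together translates this set. This gives a bound with a factor $\sqrt q$. The main work is to replace $q$ by the dimension. We do this by a dichotomy. Either the nearly feasible points are correlated with a fixed direction, and Helly's theorem controls shifts in that direction, or their average provides weights of total squared size $O(n)$ with which the constraints can be shifted.

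Several ideas are borrowed. Ball's inequality was used for smoothed analysis in [8]. Our orthogonality argument is a Gaussian version of one of O'Donnell and Servedio [14], and our random halving argument is modeled on sample compression [15].

Section 2 contains the definitions and auxiliary estimates. Section 3 proves the upper and lower bounds and evaluates them for ellipsoids and boxes.

## 2. Preliminaries

Let $n,q\ge1$, $d=n+1$ and $J=\{1,\dots,q\}$. The Euclidean unit ball and sphere of $\mathbb R^d$ are $\mathbb B$ and $\mathbb S$. We write $h_K$ for the support function of $K$, $g^*$ for the conjugate of $g$, and $t_+=\max\{t,0\}$. The standard Gaussian measure is $\gamma$, its density is $\varphi$, and the standard normal distribution function is $\Phi$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

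Let $g_j:\mathbb R^n\to\mathbb R$, $j\in J$, be convex, and let $Z\subset\mathbb R^d$ be convex and compact with $0\in\operatorname{int}Z$. For nominal coefficients $\xi=(\xi_j)_{j\in J}\in(\mathbb R^d)^q$ and $\alpha\ge0$, the robust counterpart is

$$(\mathrm{RP}_\alpha)\qquad \min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad g_j(x)+a_j^\top x-b_j\le0\quad\forall (a_j,b_j)\in\xi_j+\alpha Z,\ j\in J.$$

The objective $f_0$ plays no role below.

**Definition 2.1.** If $(\mathrm{RP}_0)$ is feasible, its *radius of robust feasibility* is $\rho=\sup\{\alpha\ge0:(\mathrm{RP}_\alpha)\text{ is feasible}\}$. For arbitrary $\xi$, the *signed radius* is

$$r_Z(\xi)=\sup_{x\in\mathbb R^n}\min_{j\in J}\frac{-g_j(x)-\langle\xi_j,(x,-1)\rangle}{h_Z(x,-1)}.\tag{1}$$

A point $x$ is feasible for $(\mathrm{RP}_\alpha)$ exactly when the minimum in (1) is at least $\alpha$. Thus $r_Z=\rho$ when $(\mathrm{RP}_0)$ is feasible. Otherwise $r_Z\le0$, and $-r_Z$ is the infimum of those $\alpha$ for which feasibility can be restored by moving each $\xi_j$ within $\xi_j-\alpha Z$.

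It is convenient to use a homogeneous form. For nonempty closed convex sets $K_j\subset\mathbb R^d$, put

$$f_j(y)=h_{K_j}(y)+\langle\xi_j,y\rangle,\qquad r_Z(\xi)=\max_{y\in\mathbb S}\min_{j\in J}\frac{-f_j(y)}{h_Z(y)}.\tag{2}$$

Each $f_j$ is sublinear, and the maximum is attained by upper semicontinuity.

**Lemma 2.2.** (i) *If $K_j=\operatorname{epi}g_j^*$, then $f_j(y)=+\infty$ for $y_d>0$, and (2) agrees with (1).*

(ii) *For $u\in\mathbb R^q_+$ and $t\in\mathbb R$, the set $\{v\in\mathbb R^d:r_Z((\xi_j+u_jv)_j)\le t\}$ is closed and convex.*

*Proof.* (i) The vector $(0,1)$ is a recession direction of $K_j$, and $h_{K_j}(x,-1)=g_j^{**}(x)=g_j(x)$. Vectors with $y_d=0$ do not increase the supremum, because $f_j(x,-\delta)\le f_j(x,0)+\delta f_j(0,-1)$ for $\delta>0$.

(ii) For fixed $y\in\mathbb S$, the inequalities $f_j(y)+u_j\langle v,y\rangle+th_Z(y)<0$, $j\in J$, define an open halfspace in $v$, the empty set, or the whole space. The set in question is the complement of their union over $y$. □

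Part (i) is the dual form of [4, Theorem 3.1], since $\max_jf_j$ is the support function of the epigraphical set used there.

**Definition 2.3.** For a compact convex subset $Y$ of a Euclidean space with $0\in Y$, let

$$\Gamma(Y)=\sup\left\{\varepsilon^{-1}\gamma\big((K+\varepsilon Y)\setminus K\big):K\text{ closed and convex},\ \varepsilon>0\right\}.$$

The functional $\Gamma$ is monotone, positively homogeneous, subadditive under Minkowski addition, and invariant under $Y\mapsto-Y$. Taking cylinders and slices shows that it may be computed in any subspace containing $Y$, and that it does not increase under orthogonal projections. Also, $\Gamma([-1,1])\le1$.

**Lemma 2.4.** [12, 13] *If $Y$ is an ellipsoid centered at $0$ with semi-axes $s_i$, then $\Gamma(Y)\asymp(\sum_is_i^4)^{1/4}$. In particular, $\Gamma(\mathbb B)\asymp d^{1/4}$.*

Nazarov states this for Euclidean neighborhoods and a Gaussian measure with inverse covariance $A$, where the order is $\|A\|_{HS}^{1/2}$. A linear change of variables gives the form above.

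**Lemma 2.5.** *Let $Y\subset\mathbb R^d$ be convex and compact with $0\in\operatorname{int}Y$. Then*

$$\Gamma(Y)=\sup_D\int_{\partial D}h_Y(\nu_D)\,\varphi\,d\mathcal H^{d-1},\tag{3}$$

*where $D$ ranges over convex bodies and $\nu_D$ is the outer unit normal. For nonempty compact convex $K$, the function $s_K(v)=\max_{y\in\mathbb S}(\langle y,v\rangle-h_K(y))/h_Y(y)$ satisfies*

$$\gamma\{a\le s_K\le b\}\le(b-a)\Gamma(Y)\qquad(a\le b).\tag{4}$$

*For every closed convex $K$,*

$$\gamma\{v\in K:v+\varepsilon Y\not\subset K\}\le\varepsilon\Gamma(Y).\tag{5}$$

*Proof.* Let $\Gamma'$ be the right side of (3). By the first variation formula for convex bodies (see, for example, [16]), the integral in (3) equals $\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\gamma((D+\varepsilon Y)\setminus D)$. Hence $\Gamma'\le\Gamma(Y)$.

The function $s_K$ is convex, coercive and Lipschitz, and $h_Y(\nabla s_K)=1$ almost everywhere. The coarea formula gives

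$$\gamma\{a\le s_K\le b\}=\int_a^b\int_{\{s_K=t\}}h_Y(\nu)\,\varphi\,d\mathcal H^{d-1}\,dt\le(b-a)\Gamma'.$$

For compact $K$, we have $(K+\varepsilon Y)\setminus K=\{0<s_K\le\varepsilon\}$, and the set in (5) lies in $\{-\varepsilon<s_K\le0\}$. Unbounded sets $K$ are handled by intersecting with large balls. All three statements follow. □

For the rest of this section we assume the following.

**(H)** The sets $K_j$ are nonempty, compact and convex. The set $Y=-Y\subset\mathbb B$ is convex and compact with nonempty interior. The vectors $\xi_j$ are independent standard Gaussians in $\mathbb R^d$.

We write $r=r_Y$, $h_j=h_{K_j}$, $\xi-v=(\xi_j-v)_j$, and

$$\Theta=\sqrt{d\log(e+q/d)}.$$

The estimates below are uniform in the sets $K_j$. They therefore remain valid after a deterministic shift of $\xi$, which can be absorbed in these sets.

**Lemma 2.6.** *Let $\omega\in\mathbb S$. Let $\mathcal A$ be the set of $\xi$ for which some $y$ with $\langle y,\omega\rangle\ge0$ satisfies $\max_jf_j(y)<0$. Then, for $\tau>0$,*

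$$\mathbb P(\xi\notin\mathcal A,\ \xi-\tau\omega\in\mathcal A)\le C\Theta\tau.$$

*Proof.* Put $\eta_j=\langle\xi_j,\omega\rangle$ and $p(\tau)=\mathbb P(\xi-\tau\omega\in\mathcal A)$. These events increase with $\tau$, so we must bound $p(\tau)-p(0)$. Differentiating the Gaussian density gives $p'(\tau)=-\mathbb E[1_{\mathcal A}(\xi-\tau\omega)\sum_j\eta_j]$. After absorbing the shift, it suffices to prove

$$\Big|\mathbb E\Big[1_{\mathcal A}\sum_j\eta_j\Big]\Big|\le C\Theta.\tag{6}$$

This is trivial for $q=1$, so let $q\ge2$.

We first remove degeneracies. Let $\beta_j$ be independent uniform variables on $[0,1]$, independent of $\xi$. For $\delta>0$, set

$$F_j(y)=f_j(y)+\delta\beta_j+\delta\|y\|^2,\qquad H=\{y\in\mathbb B:\langle y,\omega\rangle\ge0\}.$$

For nonempty $I\subset J$, let $y_I$ be the unique minimizer of $\max_{j\in I}F_j$ on $H$, and let $v_I$ be the minimum value. As $\delta\to0$, we have $1_{\{v_J<0\}}\to1_{\mathcal A}$ pointwise. So it is enough to prove (6) for the event $\{v_J<0\}$.

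Let $B=\{j:F_j(y_J)=v_J\}$ be the active set. Removing inactive functions does not change the minimizer. Consequently,

$$B=I\iff F_j(y_I)=v_I\ \ (j\in I)\ \text{ and }\ F_j(y_I)<v_I\ \ (j\notin I),\tag{7}$$

$$j\notin B\iff F_j(y_{J\setminus\{j\}})<v_{J\setminus\{j\}}.\tag{8}$$

Helly's theorem, applied to the sets $\{y\in H:F_j(y)<v_J\}$, gives $I$ with $|I|\le d+1$ and $v_I=v_J$. Then $y_I=y_J$. Almost surely $F_j(y_I)\ne v_I$ for all $I$ and all $j\notin I$, because $\beta_j$ has a density. Hence $|B|\le d+1$ almost surely.

Let $\mathcal G$ be the $\sigma$-field generated by all $\beta_j$, all $\xi_j-\eta_j\omega$, the set $B$, and $(\eta_j)_{j\in B}$. The value $v_J=v_B$ is $\mathcal G$-measurable. By (7), conditionally on $\mathcal G$ the variables $\eta_j$, $j\notin B$, are independent Gaussians, each restricted to an interval $T_j$. For $j\notin B$ we have $y_B=y_{J\setminus\{j\}}$ and $v_B=v_{J\setminus\{j\}}$. Thus $T_j$ is the set of values of $\eta_j$ satisfying (8). Defined in this way for every $j$, it does not depend on $\eta_j$.

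Put $M_j=\mathbb E[\eta_j\mid\mathcal G]$. Conditional independence gives $\mathbb EM_iM_j=\mathbb E\eta_i\eta_j=0$ for $i\ne j$. Therefore

$$\Big|\mathbb E\Big[1_{\{v_J<0\}}\sum_j\eta_j\Big]\Big|^2\le\mathbb E\Big(\sum_jM_j\Big)^2=\sum_j\mathbb EM_j^2.$$

Fix all variables except $\eta_j$, write $\mathbb E_j$ for the remaining expectation, and let $\pi_j=\gamma(\mathbb R\setminus T_j)$. The variable $M_j$ equals $\eta_j$ off $T_j$, and equals the Gaussian mean of $T_j$ on $T_j$. If $\pi_j\le1/2$, the Cauchy–Schwarz inequality gives

$$\mathbb E_jM_j^2=\mathbb E_j[\eta_j^21_{j\in B}]+\frac{(\mathbb E_j[\eta_j1_{j\in B}])^2}{1-\pi_j}\le2\,\mathbb E_j[\eta_j^21_{j\in B}].$$

If $\pi_j>1/2$, then $\mathbb E_jM_j^2\le1\le2\pi_j$. For any $a\ge0$ we have $\mathbb E(\eta_j^2-a)_+\le4e^{-a/2}$, and so

$$\sum_j\mathbb EM_j^2\le2\,\mathbb E\sum_{j\in B}(1+\eta_j^2)\le2(d+1)(1+a)+8qe^{-a/2}.$$

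The choice $a=2\log(e+q/d)$ proves (6). □

**Lemma 2.7.** *Let $\varepsilon,\kappa>0$ and $\omega\in\mathbb S$.*

(i) *With probability at most $C\Theta\varepsilon/\kappa$, we have $r\le\varepsilon$ and some $y\in\mathbb S$ satisfies*

$$\max_jf_j(y)\le3\varepsilon h_Y(y),\qquad|\langle y,\omega\rangle|\ge\kappa h_Y(y).$$

(ii) $\mathbb P(|r|\le\varepsilon)\le Cd^{3/2}\Theta\varepsilon$.

*Proof.* For (i), apply Lemma 2.6 to the sets $K_j+\varepsilon Y$, the two directions $\pm\omega$, and $\tau=5\varepsilon/\kappa$. The condition $r\le\varepsilon$ implies $\xi\notin\mathcal A$. For one of the two directions, $y$ shows that the shifted data lie in $\mathcal A$.

For (ii), note that $r\ge-\varepsilon$ gives $y\in\mathbb S$ with $\max_jf_j(y)\le\varepsilon h_Y(y)$. Some coordinate of $y$ has modulus at least $d^{-1/2}\ge d^{-1/2}h_Y(y)$. Sum (i) over the $d$ coordinate vectors. □

Part (ii) is only a preliminary estimate. Its extra factor $d^{3/2}$ will be offset by an exponentially small factor, or will appear inside a logarithm.

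Fix $0<\varepsilon\le1/3$. Define a deterministic set and two events by

$$X=\Big\{y\in\mathbb S:\sum_j\Phi(h_j(y)-1)\le10d\Big\},\qquad\mathcal E=\{|r|\le\varepsilon\},$$

$$\mathcal E'=\Big\{\xi\in\mathcal E:\ \max_jf_j(y)\le3\varepsilon h_Y(y)\text{ for some }y\in X\Big\}.$$

**Lemma 2.8.** $\mathbb P(\mathcal E\setminus\mathcal E')\le C\Theta\varepsilon$.

*Proof.* For nonempty $I\subset J$, let $m_I=\max_{y\in\mathbb S}\min_{j\in I}(-f_j(y))$. This is the signed radius of the subsystem $I$ for the ball. If $m_I>0$, the maximizer $w_I$ is unique, since the normalized midpoint of two maximizers would have a larger value. Put $V_I(y)=\sum_{j\in I}\Phi(h_j(y))$. We first show that

$$\mathbb P\big(0<m_J\le4\varepsilon,\ V_J(w_J)>10d\big)\le C2^de^{-4d}d^{3/2}\Theta\varepsilon.\tag{9}$$

Fix $\xi$ in this event. Helly's theorem, applied to the sets $\{y\in\mathbb B:f_j(y)<-m_J\}$, gives a nonempty $B$ with $|B|\le d+1$ and $m_B=m_J$. Every $I\supset B$ then has $m_I=m_J$ and $w_I=w_J$. Moreover, $V_{J\setminus B}(w_J)\ge8d$.

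Choose $I\subset J$ uniformly at random, independently of $\xi$. It contains $B$ with probability at least $2^{-d-1}$. Given this, symmetry shows that $V_{J\setminus I}(w_J)\ge4d$ with probability at least $1/2$. Hence the left side of (9) is at most $2^{d+2}$ times the probability that $I\neq\emptyset$ and

$$0<m_I\le4\varepsilon,\qquad V_{J\setminus I}(w_I)\ge4d,\qquad f_j(w_I)<0\quad(j\notin I).$$

Condition on $I$ and $(\xi_j)_{j\in I}$ satisfying the first two conditions. The third then has probability $\prod_{j\notin I}(1-\Phi(h_j(w_I)))\le e^{-4d}$. Lemma 2.7(ii), applied to the subsystem $I$ and the ball, bounds the probability of the first. This proves (9).

By the usual volume argument, there is $\mathcal N\subset Y$ with $|\mathcal N|\le5^d$ and $Y\subset\mathcal N+\frac12Y$. Let $\xi\in\mathcal E$. Choose $y\in\mathbb S$ with $\max_jf_j(y)\le\varepsilon h_Y(y)$, and then $z\in\mathcal N$ with $\langle z,y\rangle\ge h_Y(y)/2$. The vector $y$ shows that $m_J(\xi-3\varepsilon z)>0$. Since $Y\subset\mathbb B$ and $r(\xi)\le\varepsilon$, we have $m_J(\xi)\le\varepsilon$, and so $m_J(\xi-3\varepsilon z)\le4\varepsilon$.

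The maximizer $w$ for the shifted data satisfies $f_j(w)<3\varepsilon\langle z,w\rangle\le3\varepsilon h_Y(w)$ for all $j$. If $\xi\notin\mathcal E'$, then $w\notin X$, and hence

$$\sum_j\Phi\big(h_j(w)-3\varepsilon\langle z,w\rangle\big)>10d.$$

Thus $\xi$ belongs to the event in (9) for the sets $K_j-3\varepsilon z$. Sum over $z\in\mathcal N$ and use $10^de^{-4d}d^{3/2}\le C$. □

For $\xi\in\mathcal E'$, let $y(\xi)$ be the lexicographically smallest $y\in X$ with $\max_jf_j(y)\le3\varepsilon h_Y(y)$. This is a Borel function. When $\mathbb P(\mathcal E')>0$, write $\mathbb E'$ for expectation conditional on $\mathcal E'$, and define the deterministic vector

$$\bar y=\mathbb E'y(\xi).$$

**Lemma 2.9.** *If $\mathbb P(\mathcal E')\ge\Theta\varepsilon$ and $\|\bar y\|\le1/2$, then the weights $u_j=(1+f_j(\bar y))_+$ satisfy $\mathbb E\sum_ju_j^2\le Cd$, the expectation being unconditional.*

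*Proof.* For a fixed nonempty $T\subset J$, let $\Xi_T$ be the matrix with rows $\xi_j$, $j\in T$. Take unit vectors $\lambda\in\mathbb R^T$ and $w\in\mathbb R^d$, and put $S=\lambda^\top\Xi_Tw$.

Multiplying the law of $\xi$ by $2^{-1/2}e^{S^2/4}$ doubles the variance of $S$. The resulting law is that of $(\xi_j+\zeta\lambda_jw)_j$, where $\zeta$ is an independent standard normal and $\lambda_j=0$ off $T$. Conditioning on $\zeta$ and applying Lemma 2.7(ii), we obtain $\mathbb E[e^{S^2/4}1_{\mathcal E}]\le Cd^{3/2}\Theta\varepsilon$. Therefore $\mathbb E'e^{S^2/4}\le Cd^{3/2}$.

The operator norm $\|\Xi_T\|$ is at most twice the maximum of $|S|$ over a product of $1/4$-nets with at most $9^{d+|T|}$ elements. Jensen's inequality now gives $\mathbb E'\|\Xi_T\|^2\le C(d+|T|)$. On $\mathcal E'$, the variables $H_j=h_j(y(\xi))$ satisfy $H_j\le1+|\langle\xi_j,y(\xi)\rangle|$. Hence, for every fixed $T$,

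$$\mathbb E'\sum_{j\in T}(H_j)_+^2\le C(d+|T|).\tag{10}$$

Now take $T=\{j:\mathbb E'(H_j)_+>1\}$. Since $y(\xi)\in X$, at most $10d/\Phi(-1)\le64d$ of the $H_j$ are positive. By the Cauchy–Schwarz inequality and (10),

$$|T|\le\mathbb E'\sum_{j\in T}(H_j)_+\le C\sqrt{d(d+|T|)}.$$

Thus $|T|\le Cd$. Put $t_j=h_j(\bar y)$. Convexity gives $t_j\le\mathbb E'H_j$, so (10) yields

$$\sum_{j\in T}\mathbb Eu_j^2\le C\sum_{j\in T}\big(1+(t_j)_+^2\big)\le Cd.$$

For $j\notin T$, we have $t_j\le1+\mathbb E'\min\{H_j,0\}\le1$. Since $\Phi$ is increasing, and convex on $(-\infty,0]$,

$$\Phi(t_j-2)\le\mathbb E'\Phi(H_j-1).$$

For a standard normal $\zeta$ and all $t\le1$,

$$\mathbb E(1+t+\zeta/2)_+^2\le C\Phi(t-2).$$

Indeed, for $t\le-1$ the left side is at most $Ce^{-2(1+t)^2}$ while $\Phi(t-2)\ge ce^{-t^2}$, and the remaining range is compact. Because $\|\bar y\|\le1/2$, convexity gives $\mathbb Eu_j^2\le\mathbb E(1+t_j+\zeta/2)_+^2$. Consequently,

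$$\sum_{j\notin T}\mathbb Eu_j^2\le C\,\mathbb E'\sum_j\Phi(H_j-1)\le Cd.\qquad\square$$

## 3. Main Results

Let $Z\subset\mathbb R^{n+1}$ again be any convex compact set with $0\in\operatorname{int}Z$. Let $Z_0=\{a:(a,b)\in Z\text{ for some }b\}$, and put

$$R=\max_{(a,b)\in Z}\|(a,\min\{b,0\})\|,\qquad k=\min\{q,n+1\},\qquad L=\log\frac{eq}{k},$$

$$\Psi_q(Z)=\sqrt k\,\big(\Gamma(Z_0)+R\sqrt L\big).$$

Equivalently, $R$ is the maximum of $h_Z$ on $\mathbb S_-=\{y\in\mathbb S:y_d\le0\}$.

**Theorem 3.1.** *Let $g_1,\dots,g_q:\mathbb R^n\to\mathbb R$ be convex. Let $\xi_1,\dots,\xi_q$ be independent Gaussian vectors with arbitrary means $\bar\xi_j$ and covariance $\sigma^2I_{n+1}$, where $\sigma>0$. Then, for all $t\ge0$ and $\varepsilon>0$,*

$$\mathbb P\big(|r_Z(\xi)-t|\le\varepsilon\big)\le C\,\Psi_q(Z)\,\frac\varepsilon\sigma.$$

*In particular, the same bound holds for the probability that $(\mathrm{RP}_0)$ is feasible and $\rho\le\varepsilon$.*

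*Proof.* **Step 1: reduction to (H).** Take $K_j=\sigma^{-1}(\operatorname{epi}g_j^*+\bar\xi_j+tZ)$ and standardize the Gaussian vectors. By Lemma 2.2(i), the radius (2) of the new data equals $(r_Z(\xi)-t)/\sigma$. Set

$$Y=(3R)^{-1}\big((Z_0-Z_0)\times[-R,R]\big).$$

Then $Y=-Y\subset\mathbb B$ and $3R\,\Gamma(Y)\le2\Gamma(Z_0)+R$. Also $h_Z\le3Rh_Y$ on $\mathbb S_-$, and $f_j=+\infty$ on $\mathbb S\setminus\mathbb S_-$. For the new data, $|r_Z|\le\varepsilon/\sigma$ therefore implies $|r_Y|\le3R\varepsilon/\sigma$. It suffices to prove, for every $\varepsilon>0$, that

$$\mathbb P(|r_Y|\le\varepsilon)\le C\sqrt k\,\big(\Gamma(Y)+\sqrt L\big)\,\varepsilon.\tag{11}$$

Replace $K_j$ by $K_j\cap N\mathbb B$. The continuous functions maximized in (2) decrease to the original one as $N\to\infty$. Since $\mathbb S$ is compact, their maxima converge to $r_Y$. By Fatou's lemma, applied with any slightly larger $\varepsilon$, we may assume (H). We may also assume $\varepsilon\le1/3$, since otherwise (11) is trivial.

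**Step 2: the case $q\le d$.** The standard Gaussian vector $v=-q^{-1/2}\sum_j\xi_j$ is independent of the vectors $\xi_j^0=\xi_j+q^{-1/2}v$. With $K=\sqrt q\operatorname{conv}\bigcup_j(K_j+\xi_j^0)$, we have $\sqrt q\,r=s_K(v)$. By (4), $\mathbb P(|r|\le\varepsilon)\le2\sqrt q\,\Gamma(Y)\varepsilon$.

From now on let $q>d$, so that $k=d$ and $\Theta\le\sqrt{2kL}$. By Lemma 2.8, it remains to bound $\mathbb P(\mathcal E')$, and we may assume $\mathbb P(\mathcal E')\ge\Theta\varepsilon$. Choose $\omega\in\mathbb S$ with $\bar y=\|\bar y\|\omega$.

**Step 3: the case $\|\bar y\|>1/2$.** Conditionally on $\mathcal E'$, the variable $\langle y(\xi),\omega\rangle$ is at most $1$ and has mean greater than $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Since $h_Y\le1$ on $\mathbb S$, Lemma 2.7(i) with $\kappa=1/4$ gives $\mathbb P(\mathcal E')\le C\Theta\varepsilon$.

**Step 4: the case $\|\bar y\|\le1/2$.** Let $u=(u_j)$ be the weights of Lemma 2.9. By Lemma 2.7(i), the part of $\mathcal E'$ on which $|\langle y(\xi),\omega\rangle|\ge h_Y(y(\xi))/2$ has probability at most $C\Theta\varepsilon$. Call the remaining part $\mathcal E''$.

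Let $\xi\in\mathcal E''$, $y=y(\xi)$ and $h=h_Y(y)$. Choose $z\in Y$ with $\langle z,y\rangle=h$, and let $P$ be the orthogonal projection onto $\omega^\perp$. Put $y'=y+5\varepsilon h\bar y$. Since $P\bar y=0$ and $\|z\|\le1$,

$$\langle Pz,y'\rangle=h-\langle z,\omega\rangle\langle y,\omega\rangle\ge h/2.$$

Sublinearity and the inequality $f_j(\bar y)\le u_j-1$ give

$$f_j(y')\le-2\varepsilon h+5\varepsilon hu_j,\qquad h_Y(y')\le h+\tfrac52\varepsilon h<2h.$$

Combining these inequalities, we get

$$f_j(y')-10\varepsilon u_j\langle Pz,y'\rangle+\varepsilon h_Y(y')<0\qquad(j\in J).$$

Thus every $\xi\in\mathcal E''$ satisfies

$$r(\xi)\le\varepsilon<r\big((\xi_j-10\varepsilon u_jPz)_j\big)\quad\text{for some }z\in Y.\tag{12}$$

In particular, $u\ne0$ on $\mathcal E''$.

The weights depend only on the coordinates $\langle\xi_j,\omega\rangle$, because $\bar y$ is parallel to $\omega$. Condition on these coordinates, with $u\ne0$. Then $v=\|u\|^{-1}\sum_ju_jP\xi_j$ is a standard Gaussian vector in $\omega^\perp$, independent of the vectors $\xi_j^0=\xi_j-u_jv/\|u\|$. Condition on the latter as well, and represent $v$ as $Pw$ with $w$ standard Gaussian in $\mathbb R^d$. By Lemma 2.2(ii), the set

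$$D=\big\{w\in\mathbb R^d:r\big((\xi_j^0+u_jPw/\|u\|)_j\big)\le\varepsilon\big\}$$

is closed and convex. Since $Y=-Y$, condition (12) says that $w\in D$ and $w+10\varepsilon\|u\|Y\not\subset D$. By (5), its conditional probability is at most $10\varepsilon\|u\|\Gamma(Y)$. Lemma 2.9 now yields

$$\mathbb P(\mathcal E'')\le10\varepsilon\,\Gamma(Y)\,\mathbb E\|u\|\le C\sqrt d\,\Gamma(Y)\,\varepsilon.$$

This proves (11). □

Call $\xi$ *ill-posed* if it lies on the boundary of the set of coefficients for which $(\mathrm{RP}_0)$ is feasible.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the probability that $\xi$ is within distance $\varepsilon$ of the ill-posed set is at most*

$$C\sqrt k\,\big(n^{1/4}+\sqrt L\big)\frac\varepsilon\sigma.$$

*The distance may be measured in the norm $\max_j\|\xi_j\|$, the spectral norm or the Frobenius norm.*

*Proof.* The function $r_{\mathbb B}$ is $1$-Lipschitz for the first norm, which is the smallest of the three, and it vanishes on the ill-posed set. Apply Theorem 3.1 and Lemma 2.4. □

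We next show that Theorem 3.1 is optimal for each uncertainty set. Let $\Lambda_q(Z)$ be the least constant such that

$$\mathbb P\big((\mathrm{RP}_0)\text{ is feasible and }\rho\le\varepsilon\big)\le\Lambda_q(Z)\,\frac\varepsilon\sigma$$

for all convex $g_1,\dots,g_q:\mathbb R^n\to\mathbb R$, all means, and all $\sigma,\varepsilon>0$.

**Theorem 3.3.** *For all $n,q\ge1$ and every convex compact $Z\subset\mathbb R^{n+1}$ with $0\in\operatorname{int}Z$,*

$$c\,\Psi_q(Z)\le\Lambda_q(Z)\le C\,\Psi_q(Z).$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $\sigma=1$ and zero means.

**Step 1: programs that average their constraints.** Partition $J$ into nonempty groups $J_1,\dots,J_\ell$. Let $F\ne\{0\}$ be a subspace of $\mathbb R^d$, and let $A\subset F$ be nonempty, compact and convex. Suppose that $G$ is an $(\ell-1)$-dimensional subspace of $F^\perp\cap(\mathbb R^n\times\{0\})$. Choose $p_1,\dots,p_\ell$ spanning $G$ with $\sum_ip_i=0$, and let $Q$ be the orthogonal projection onto $(F\oplus G)^\perp$. For $N>0$ and $j\in J_i$, define

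$$H_j(y)=h_A(y)+N\langle p_i,y\rangle+N\|Qy\|,\qquad g_j(x)=H_j(x,-1).\tag{13}$$

By continuity and homogeneity, the signed radius of this program is

$$r^N=\max_{y\in\mathbb S_-}\min_j\frac{-H_j(y)-\langle\xi_j,y\rangle}{h_Z(y)}.$$

Put $\mu_i(y)=\max_{j\in J_i}\langle\xi_j,y\rangle$ and $\mu=\ell^{-1}\sum_i\mu_i$. We claim that, for every $\xi$,

$$\lim_{N\to\infty}r^N=r^\infty:=\max_{y\in\mathbb S_-\cap F}\frac{-h_A(y)-\mu(y)}{h_Z(y)}.\tag{14}$$

Given $y\in\mathbb S_-\cap F$, the numbers $\mu(y)-\mu_i(y)$ sum to zero. Hence there is $w\in G$ with $\langle p_i,w\rangle=\mu(y)-\mu_i(y)$ for all $i$. Testing the direction $y+w/N$ gives $\liminf r^N\ge r^\infty$.

Conversely, the function $\max_i\langle p_i,y\rangle+\|Qy\|$ is nonnegative and vanishes only on $F$. Since $r^N$ is bounded below, every limit point of maximizers lies in $F$. Bounding the minimum over the groups by their average gives $\limsup r^N\le r^\infty$. This proves (14).

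A positive signed radius implies feasibility and equals $\rho$. By Fatou's lemma, applied with any slightly larger $\varepsilon$,

$$\Lambda_q(Z)\ge\varepsilon^{-1}\,\mathbb P(0<r^\infty\le\varepsilon)\qquad(\varepsilon>0).\tag{15}$$

**Step 2: the logarithmic term.** Choose $\omega\in\mathbb S_-$ with $h_Z(\omega)=R$. Let $F=\mathbb R\omega$, $A=\{a\omega\}$ and $\ell=\min\{q,n\}\ge k/2$. A suitable $G$ exists, because $F^\perp\cap(\mathbb R^n\times\{0\})$ has dimension at least $n-1$. Take groups of size at least $\lfloor q/\ell\rfloor$.

The maximum of $m$ independent standard normals has variance at most $C/\log(em)$; see [17]. Hence the standard deviation $s$ of $\mu(\omega)$ is at most $C/\sqrt{kL}$. Put $a=-\mathbb E\mu(\omega)-2s$. By Chebyshev's inequality,

$$0<-a-\mu(\omega)<4s$$

with probability at least $3/4$. On this event, the only other possible candidate in (14), namely $-\omega$, has numerator $a-\mu(-\omega)\le a+\mu(\omega)<0$. Thus $0<r^\infty<4s/R$, and (15) gives

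$$\Lambda_q(Z)\ge cR\sqrt{kL}.\tag{16}$$

**Step 3: the perimeter term.** Split $\mathbb R^n$ into orthogonal subspaces of dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. By subadditivity, one of them, say $F$, satisfies $\Gamma(P_FZ_0)\ge\Gamma(Z_0)/2$, where $P_F$ is the orthogonal projection. There are therefore a nonempty compact convex set $K\subset F$ and $\delta>0$ such that

$$\gamma_F\big((K+\delta P_FZ_0)\setminus K\big)\ge\delta\,\Gamma(Z_0)/4.$$

Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. Let $\ell=\min\{q,\lfloor n/2\rfloor+1\}\ge k/2$. Apply Step 1 to $\ell$ constraints, with singleton groups, $A=K/\sqrt\ell$, and $G$ inside the other subspace. The vector $v=-\ell^{-1/2}\sum_{j\le\ell}P_F\xi_j$ is standard Gaussian in $F$, and $h_Z=h_{P_FZ_0}$ on $F$. Hence

$$0<r^\infty\le\delta/\sqrt\ell\iff v\in(K+\delta P_FZ_0)\setminus K.$$

By (15), $\Lambda_\ell(Z)\ge\sqrt\ell\,\Gamma(Z_0)/4$.

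Finally, $\Lambda_q(Z)\ge\Lambda_\ell(Z)$. Indeed, append $q-\ell$ constraints with $g_j\equiv-M$. As $M\to\infty$, each previously feasible point eventually satisfies them, and by (1) the signed radius converges to its previous value. Thus $\Lambda_q(Z)\ge c\sqrt k\,\Gamma(Z_0)$, which together with (16) completes the proof. □

**Corollary 3.4.** (i) *For every $Z$ as in Theorem 3.3,*

$$\Lambda_q(Z)\asymp\sqrt k\,\big(\Lambda_1(Z)+R\sqrt L\big).$$

(ii) *If $Z$ is an ellipsoid centered at $0$ with semi-axes $s_1\ge\dots\ge s_{n+1}>0$, then*

$$\Lambda_q(Z)\asymp\sqrt k\,\Big(\big(\textstyle\sum_is_i^4\big)^{1/4}+s_1\sqrt L\Big).$$

(iii) *If $Z$ is the unit ball of the $p$-norm, $2\le p\le\infty$, then*

$$\Lambda_q(Z)\asymp n^{1/2-1/p}\sqrt k\,\big(n^{1/4}+\sqrt L\big).$$

*Proof.* Part (i) follows from $\Lambda_1(Z)\asymp\Gamma(Z_0)+R$. If $Z=-Z$, then $R$ is the circumradius of $Z$, and $\Gamma(Z_0)\le\Gamma(Z)\le\Gamma(Z_0)+R$. So (ii) follows from Lemma 2.4.

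In (iii), we have $R=d^{1/2-1/p}$ and $\Gamma(Z)\le R\,\Gamma(\mathbb B)$. Averaging (3) over rotations of $D$ shows that $\Gamma(Z)$ is at least $\Gamma(\mathbb B)$ times the mean of $h_Z$ on $\mathbb S$. This mean is at least $cR$, because $h_Z(y)\ge d^{-1/p}\|y\|_1$. □

**Remark 3.5.** (i) Theorem 3.5 of [4] decides when $\rho>0$. Theorem 3.1 gives a quantitative counterpart. With probability at least $1-\delta$, the perturbed program is either infeasible or robustly feasible at level $\alpha=c\delta\sigma/\Psi_q(Z)$. No smoothness, growth or boundedness assumption is needed.

(ii) For $q=1$ and ellipsoidal $Z$, the order is that of Ball and Nazarov, whose estimates we use as input. For fixed $n$ and $Z$, the growth $\sqrt{\log q}$ is the one known for the density of a maximum of $q$ Gaussians [18]. Theorem 3.3 shows how these two effects combine when one also optimizes over $x$.

(iii) Step 3 of the proof of Theorem 3.3 uses nonlinear constraints. We do not claim that the perimeter term is optimal within the class of linear programs.

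The logarithmic term, in contrast, is needed already for linear programs.

**Example 3.6.** Let $Z=\mathbb B$ and $q\ge n+1$. In (13), take $\omega=(0,-1)$, $F=\mathbb R\omega$, $A=\{a\omega\}$, $G=\mathbb R^n\times\{0\}$ and $\ell=n+1$, with groups of nearly equal size. Then $Q=0$, and the constraints are affine:

$$g_j(x)=N\langle p_i,(x,0)\rangle+a\qquad(j\in J_i).$$

They consist of about $q/(n+1)$ copies of each of $n+1$ inequalities whose normals form a simplex. Choose $a$ as in Step 2 of the proof of Theorem 3.3 and take $N$ large. Then, with probability at least $2/3$, the perturbed program is feasible and

$$0<\rho\le\frac{C}{\sqrt{n\log(eq/(n+1))}}.$$

Hence, for ball uncertainty and $\log(q/n)\ge\sqrt n$, linear programs attain the bound of Theorem 3.1 up to an absolute factor.
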